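# Optimal approximation factors for ambiguous stochastic integer programs with reversible or covering recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage mixed-integer recourse models with nonnegative costs, complete recourse and uncapacitated recourse actions. The random parameters are independent and their marginal distributions are ambiguous. Under mean-MAD information, continuous recourse has a three-point worst-case distribution that does not depend on the decision. With integer recourse this distribution can be wrong by an arbitrary factor. For two classes of models we show that another decision-independent distribution takes its place, up to a factor that does not depend on the dimensions of the model. If every correction can be reversed at no more than κ times its cost, the factor is 1 + (1 + κ)r. The integer r depends only on the marginal ambiguity sets and equals one for a central range of MAD values, so that symmetric recourse then has factor 3. For covering recourse the factor is an integer that grows logarithmically as the MAD decreases. Both factors are exactly optimal whenever the parameters share a closed convex ambiguity set on a bounded interval. No model-independent mixture of admissible distributions does better, and any improvement is Σ₂ᵖ-hard.

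*Keywords:* Stochastic programming; Ambiguous; Integer recourse; Subadditivity; Approximation

## 1. Introduction

Corrective actions often come in whole units: vehicles are relocated, assets are traded in lots, and extra staff is hired by the shift. The distributions of the quantities that trigger these actions are seldom known. A planner who guards against every distribution consistent with a few statistics faces an ambiguous mixed-integer recourse model. We ask how well such a model can be replaced by a standard stochastic program whose distribution is chosen before the model is seen.

For continuous recourse, Postek, Romeijnders, den Hertog, and van der Vlerk (2019), referred to as PRHV19, show that nothing need be lost. They assume independent parameters with known supports, means, mean absolute deviations (MADs) and probabilities of reaching the mean. By a result of Ben-Tal and Hochman (1972), one distribution with three points per parameter is then the worst case for all decisions. This result rests on convexity, as do the classical moment bounds surveyed by Maggioni and Spinelli (2027). For integer recourse, PRHV19 bound the loss from using the three-point distribution by twice the uniform distance between the value function and a convex approximation. That distance can be much larger than the optimal cost.

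Other work on integer recourse also restores convexity or exploits special structure. The error bounds of Romeijnders, Schultz, van der Vlerk, and Klein Haneveld (2016), van Beesten and Romeijnders (2022), and Kryeziu (2026) involve the variation of a density, which mean-MAD information does not control. Xie and Ahmed (2018) and van Beesten, Romeijnders, and Morton (2022) treat ambiguous simple integer recourse. Hanasusanto, Kuhn, and Wiesemann (2016) limit the number of recourse plans, and Zhang, Li, and Han (2025) derive convex relaxations for moment and Wasserstein ambiguity sets.

The closest relative guarantees concern other kinds of uncertainty. Bertsimas and Goyal (2010) compare robust and stochastic solutions under symmetry. Agrawal, Ding, Saberi, and Ye (2012) treat known marginals with unknown dependence, which is the opposite of our setting. Linhares and Swamy (2019) give approximation algorithms for balls around a central distribution.

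We replace convexity by subadditivity, which integrality does not destroy. Birge and Wets (1989) used it, together with homogeneity, to bound continuous recourse. Our starting point is that every admissible distribution is the law of a short signed sum, such as $U_0+U_1-V_1$, of *dependent* random variables with *fixed* admissible distributions. Recourse actions for the summands then combine into a recourse action for the sum. The number of summands turns out to determine exactly how well the ambiguous model can be approximated.

Our contributions, all under Assumption 1 below, are:

- Decision-independent distributions with dimension-free relative error bounds, for reversible recourse (Theorem 1) and covering recourse (Theorem 2).
- Explicit constructions under mean-MAD information (Propositions 1 and 2). For the ambiguity set used in the experiments of PRHV19, the uniform distribution gives the factor $2+\kappa$ for every κ-reversible model.
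- A version for multi-stage models with reversible actions, with a factor independent of the horizon (Theorem 3).
- Matching lower bounds for both two-stage classes and every common marginal ambiguity set (Theorem 4). Unless the polynomial hierarchy collapses, they apply even to polynomial-time algorithms that may call an exact mixed-integer solver.

The lower bounds also show that some restriction on the recourse is needed for a constant factor.

Section 2 describes the model. Section 3 develops the approximation framework, and Section 4 shows that it cannot be improved. The two longer proofs are in Appendix A.

## 2. Two-stage ambiguous mixed-integer recourse models

For an arbitrary first-stage feasible set $X$ we consider

$$\eta^*:=\inf_{x\in X}G(x),\qquad G(x):=c^\top x+Q(x),\qquad Q(x):=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[v(s(x,\omega))],$$

where $\omega\in\mathbb R^n$, $s(x,\omega):=h(\omega)-T(\omega)x$, and

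$$v(s):=\min\{q^\top y: Wy=s,\ y\in Y\}.$$

A *marginal set* is a nonempty, convex, weakly closed set of distributions on a compact interval.

**Assumption 1.**

(i) $Y=\{y\in\mathbb R^{n_2}_+: Cy\ge0,\ y_j\in\mathbb Z\text{ for }j\in I\}$, and $W$ and $C$ are rational.

(ii) The recourse is complete, $q\ge0$, and $c^\top x\ge0$ on $X$.

(iii) $h$ and $T$ are affine in $\omega$.

(iv) $\mathcal P$ consists of the products $P_1\otimes\dots\otimes P_n$ with each $P_i$ in a marginal set $\mathcal P_i$.

Part (i) excludes fixed capacities on the recourse actions. It makes $Y$ closed under addition, so that

$$v(s+s')\le v(s)+v(s'). \tag{1}$$

### 2.1. Mean-MAD information

Let $\mathcal M_p$ be the set of distributions on $[0,1]$ with mean $p$. Given a support $[a,b]$, a mean $\mu$, a MAD $d$ and a probability $\beta\in(0,1)$, define

$$p^+:=\frac{d}{2\beta(b-\mu)},\qquad p^-:=\frac{d}{2(1-\beta)(\mu-a)},\qquad \theta:=\min\{p^+,1-p^+,p^-,1-p^-\}.$$

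Consistent data have $\theta\ge0$, and we assume $\theta>0$. The *$(\mu,d,\beta)$ set* consists of the laws of

$$\begin{cases}\mu+(b-\mu)Z^+&\text{with probability }\beta,\\ \mu-(\mu-a)Z^-&\text{with probability }1-\beta,\end{cases} \tag{2}$$

where the law of $Z^\pm$ ranges over $\mathcal M_{p^\pm}$. Equivalently, these are the distributions on $[a,b]$ with mean $\mu$, MAD $d$, and $P((\mu,b])\le\beta\le P([\mu,b])$.

**Remark 1.** PRHV19 require $P([\mu,b])=\beta$. Contracting $Z^-$ slightly towards its mean shows that our set is the weak closure of theirs. Since $v$ is nonnegative and lower semicontinuous (Meyer, 1975), both sets give the same $Q(x)$.

**Remark 2.** As in the mixed-ambiguity models of PRHV19, the data $q,h,T$ may also depend on a vector $\zeta$ that is independent of $\omega$ and has a known distribution. Theorems 1 and 2 remain valid if their assumptions hold for every $\zeta$, because the couplings in their proofs do not involve $\zeta$. Separate $(\mu,d,\beta)$ parameters that enter only $q$, affinely, can be included in $\zeta$. Indeed, $v$ is concave in $q$ even with integer variables, so their worst case is the two-point distribution of Ben-Tal and Hochman (1972).

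### 2.2. Two classes of recourse

**Definition 1.** For $\kappa\ge1$, a model is *κ-reversible* if $v(-s)\le\kappa v(s)$ for all $s$.

This holds if every action has an opposite action that costs at most κ times as much. Examples are two-sided simple integer recourse, rebalancing in whole lots, and installing integer capacities in an undirected network to route imbalances. More generally, suppose that $C$ is absent, $q>0$, and the continuous columns of $W$ positively span the space. Reversing the columns one at a time then gives a finite κ, although it may be large. One-sided models are typically not reversible, which motivates the second class.

**Definition 2.** A model has *covering recourse* if $v(s)=\min\{q^\top y:Wy\ge s,\ y\in Y\}$ with $W\ge0$ entrywise and, for every $x\in X$, each component of $s(x,\cdot)$ is a nondecreasing function of a single $\omega_i$.

The surgery block allocation model of PRHV19 has covering recourse after $\omega$ is replaced by $-\omega$.

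**Example 1.** Take $n=1$ and the data of PRHV19, $(a,b,\mu,d,\beta)=(7,9,8,\frac12,\frac12)$. Let $v(s)$ be the distance from $s$ to $\mathbb Z$. This function is 1-reversible and arises from $W=(1,-1,1,-1)$ and $q=(0,0,1,1)$ with $y_1,y_2$ integer. Let $X=\{0,1\}$, $c=\varepsilon<\frac12$ and $s(x,\omega)=(1-x)\omega$. The three-point distribution is supported on $\{7,8,9\}$ and therefore selects $x=0$. The uniform distribution on $\{7.5,8.5\}$ is admissible, so $G(0)=\frac12$, whereas $\eta^*=\varepsilon$.

## 3. Approximation framework

### 3.1. Reversible recourse

**Definition 3.** Let $\mathcal M$ be a marginal set and $r\ge0$ an integer. An *$r$-representation* of $\mathcal M$ is a pair $P^+,P^-\in\mathcal M$ with the following property. For every $P\in\mathcal M$ there are random variables $U_0,\dots,U_r\sim P^+$ and $V_1,\dots,V_r\sim P^-$, with arbitrary dependence, such that

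$$U_0+\dots+U_r-V_1-\dots-V_r\sim P.$$

We write $r(\mathcal M)$ for the least such $r$, and $r(\mathcal M)=\infty$ if there is none.

Only the dependence may vary with $P$. Note that $r(\mathcal M)=0$ exactly when $\mathcal M$ is a singleton. An $r$-representation yields an $(r+1)$-representation: append $U_{r+1}=V_{r+1}\sim P^-$, permute the $U_j$ uniformly at random, and use the convexity of $\mathcal M$. Thus one may take $r=\max_i r(\mathcal P_i)$ in the next theorem whenever this is finite.

**Theorem 1.** *Let Assumption 1 hold, let $(P_i^+,P_i^-)$ be an $r$-representation of $\mathcal P_i$ for each $i$, and put $\mathbb P^\pm:=\bigotimes_iP_i^\pm$.*

*(i) For every $x\in X$,*

$$\mathbb E_{\mathbb P^+}[v(s(x,\omega))]\le Q(x)\le(r+1)\,\mathbb E_{\mathbb P^+}[v(s(x,\omega))]+r\,\mathbb E_{\mathbb P^-}[v(-s(x,\omega))].$$

*(ii) Suppose that the model is κ-reversible. Put*

$$\Lambda:=1+(1+\kappa)r,\qquad \mathbb P^\circ:=\frac{(r+1)\mathbb P^++\kappa r\,\mathbb P^-}{\Lambda},\qquad Q^\circ(x):=\mathbb E_{\mathbb P^\circ}[v(s(x,\omega))].$$

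*Then*

$$Q^\circ(x)\le Q(x)\le\Lambda Q^\circ(x)\qquad\text{for all }x\in X. \tag{3}$$

*Consequently, if $x^\circ$ is within a factor $\alpha$ of optimal for the standard recourse model $\inf_{x\in X}\{c^\top x+Q^\circ(x)\}$, then $G(x^\circ)\le\alpha\Lambda\eta^*$.*

**Proof.** The lower bounds hold because $\mathbb P^\pm\in\mathcal P$. For the upper bounds, fix $\mathbb P=\bigotimes_iP_i\in\mathcal P$ and take the variables of Definition 3 for each $P_i$, independently over $i$. This gives random vectors $U^0,\dots,U^r\sim\mathbb P^+$ and $V^1,\dots,V^r\sim\mathbb P^-$ with

$$\omega:=\sum_jU^j-\sum_jV^j\sim\mathbb P.$$

The coefficients of this combination add up to one and $s(x,\cdot)$ is affine. Hence

$$s(x,\omega)=\sum_{j=0}^rs(x,U^j)+\sum_{j=1}^r\bigl(-s(x,V^j)\bigr).$$

Apply (1), take expectations, and take the supremum over $\mathbb P$. This proves (i), and reversibility gives (3). Finally, since $c^\top x^\circ\ge0$,

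$$G(x^\circ)\le\Lambda\bigl(c^\top x^\circ+Q^\circ(x^\circ)\bigr)\le\alpha\Lambda\eta^*.\qquad\square$$

Part (i) needs no reversibility. When $\mathbb P^+=\mathbb P^-$, it bounds the error by $r$ times the expected round-trip cost $v(s)+v(-s)$.

It remains to show that short representations exist.

**Proposition 1.** *Let $\mathcal M$ be a $(\mu,d,\beta)$ set.*

*(i) If $2r+1\ge1/\theta$, then $\mathcal M$ has an $r$-representation in which $P^+=P^-$ is a mixture of two uniform distributions. In particular, $r(\mathcal M)=1$ if $\theta\ge1/3$.*

*(ii) For every integer $R\ge2$, there is an explicit $r$-representation with $P^+=P^-$ and*

$$r=\max\{3+3\lfloor\log_R(1/\theta)\rfloor,\ 4R+24\}.$$

*(iii) Every $r$-representation satisfies $4(r+1)\ln(2r+2)\ge\ln\bigl(1/(p^+p^-)\bigr)$.*

**Proof.** See Appendix A.1. □

In (i), the variable $Z^\pm$ in (2) is uniform on the longest subinterval of $[0,1]$ centered at $p^\pm$. Suppose that $\mu$ is the midpoint of the support and $\beta=\frac12$. Then $\theta\ge1/3$ means $(b-a)/6\le d\le(b-a)/3$, a range that contains the MADs of the triangular, uniform and arcsine distributions. For the data of Example 1, $\mathbb P^\circ$ is uniform on $[7,9]^n$ and $\Lambda=2+\kappa$.

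Taking $R$ of order $\sqrt{\ln(1/\theta)}$ in (ii) gives

$$r(\mathcal M)=O\!\left(\frac{\ln(1/\theta)}{\ln\ln(1/\theta)}\right)\qquad\text{as }\theta\to0.$$

By (iii), this order is exact when $p^+,p^-\le\frac12$.

### 3.2. Covering recourse

For covering recourse, a maximum replaces the signed sum. The coupling below is the familiar device of splitting a set at random into $k$ parts when costs are subadditive; see Feige (2009).

**Definition 4.** For a marginal set $\mathcal M$, let $k(\mathcal M)$ be the least integer $k$ for which some $P^\circ\in\mathcal M$ satisfies

$$P([t,\infty))\le k\,P^\circ([t,\infty))\qquad\text{for all }P\in\mathcal M,\ t\in\mathbb R. \tag{4}$$

We put $k(\mathcal M)=\infty$ if there is none.

**Theorem 2.** *Let Assumption 1 hold and let the model have covering recourse. Suppose that each $P_i^\circ\in\mathcal P_i$ satisfies (4) for $\mathcal P_i$ with the integer $k$. Then (3) and its consequence hold with $\mathbb P^\circ=\bigotimes_iP_i^\circ$ and $\Lambda=k$.*

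**Proof.** Suppose that $\omega\le\max_ju^j$ componentwise. Then $s(x,\omega)\le\max_js(x,u^j)$ by Definition 2. Since $Wy\ge0$ on $Y$, the sum of feasible solutions for the $u^j$ is feasible for $\omega$. Thus

$$v(s(x,\omega))\le\sum_jv(s(x,u^j)). \tag{5}$$

For $\tau\in(0,1]$ let $g_P(\tau):=\max\{t:P([t,\infty))\ge\tau\}$. Condition (4) gives $g_P(\tau)\le g_{P^\circ}(\tau/k)$. Let $\tau$ be uniform on $(0,1]$, and let $\pi$ be an independent uniform permutation of $\{0,\dots,k-1\}$. Then $g_P(\tau)\sim P$, each $U_j:=g_{P^\circ}((\tau+\pi(j))/k)$ has law $P^\circ$, and $g_P(\tau)\le\max_jU_j$.

Use this coupling independently in each coordinate and take expectations in (5). The rest follows as in Theorem 1. □

**Proposition 2.** *For a $(\mu,d,\beta)$ set $\mathcal M$,*

$$1+\ln\frac1{p^+}\le k(\mathcal M)\le1+\left\lceil\ln\max\left\{\frac1{p^+},\frac1{1-p^-}\right\}\right\rceil.$$

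*In particular, $k(\mathcal M)=1+\lceil\ln(1/p^+)\rceil$ if $p^-\le\frac12$.*

**Proof.** For $t\in(0,1]$, the largest value of $P([t,1])$ over $\mathcal M_p$ is Markov's bound $\min\{1,p/t\}$. Its integral over $(0,1]$ is $p(1+\ln(1/p))$. Therefore

$$t\mapsto\frac{\min\{1,p/t\}}{1+\ln(1/p)}$$

is the tail function of a member of $\mathcal M_p$. In (2), use this member with $p=p^+$ for $Z^+$, and with $p=1-p^-$ for $1-Z^-$. This proves the upper bound.

For thresholds above $\mu$, condition (4) involves only $Z^+$. Maximizing its left side over $P$ and integrating gives $p^+(1+\ln(1/p^+))\le kp^+$. The last claim follows because $\ln2<1\le\lceil\ln(1/p^+)\rceil$. □

By comparison, the three-point distribution can lose a factor $1/p^+$ in this class. For the cost $\lceil(\omega-\mu)/(b-\mu)\rceil^+$ it gives $\beta p^+$, while the worst case is $\beta$.

### 3.3. Solving the approximating model

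The approximating model is a standard stochastic integer program, so sample average approximation (SAA) applies. A relative guarantee requires that rare scenarios do not dominate the expectation. In our two classes this is automatic.

**Proposition 3.** *Consider the setting of Theorem 1(ii), or that of Theorem 2 with $\kappa:=1$. Let $X$ be finite, let each $\mathcal P_i$ be a $(\mu,d,\beta)$ set, and put $c_0:=\min_i\theta_i\min\{\beta_i,1-\beta_i\}$. For $\varepsilon,\delta\in(0,1)$, draw*

$$N_s\ge\frac{9n\kappa\Lambda}{c_0\varepsilon^2}\ln\frac{2|X|}{\delta}$$

*independent scenarios from $\mathbb P^\circ$. With probability at least $1-\delta$, every optimal SAA solution $\hat x$ satisfies $G(\hat x)\le\frac{1+\varepsilon}{1-\varepsilon}\Lambda\eta^*$.*

**Proof.** Fix $x$ and write $f(\omega):=v(s(x,\omega))$. Let $\omega$ have any admissible distribution, and let $\omega^{i,t}$ be $\omega$ with its $i$th component replaced by $t\in[a_i,b_i]$. Two-point laws in (2) show that some member of $\mathcal P_i$ has an atom of mass at least $c_0$ at $t$. Hence $\mathbb Ef(\omega^{i,t})\le Q(x)/c_0$.

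In the reversible case, let $s_i$ be the coefficient vector of $\omega_i$ in $s(x,\omega)$. Then

$$v((t-t')s_i)\le f(\omega^{i,t})+\kappa f(\omega^{i,t'}),$$

so $v((t-t')s_i)\le(1+\kappa)Q(x)/c_0$. By (1), every $\omega'\in\prod_i[a_i,b_i]$ satisfies $f(\omega')\le f(\omega)+n(1+\kappa)Q(x)/c_0$. In the covering case, (5) gives $f(\omega')\le\sum_if(\omega^{i,b_i})$.

Taking expectations over $\omega$, we obtain in both cases

$$0\le f\le3n\kappa Q(x)/c_0\le3n\kappa\Lambda Q^\circ(x)/c_0.$$

By the multiplicative Chernoff bound and a union bound over $X$, all sample averages lie within a factor $1\pm\varepsilon$ of $Q^\circ(x)$ with probability at least $1-\delta$. Now apply (3). □

### 3.4. Multi-stage models

Consider stages $t=1,\dots,H$ with deterministic matrices $W_t,T_t$, costs $q_t\ge0$, affine right-hand sides $h_t$, and sets $Y_t$ and $\mathcal P^t$ as in Assumption 1(i) and (iv). The distribution in each stage may be chosen after the state is observed. The worst-case cost-to-go is defined by $F_{H+1}:=0$ and

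$$F_t(u):=\sup_{\mathbb P\in\mathcal P^t}\mathbb E_{\mathbb P}\Bigl[\inf_{y\in Y_t}\{q_t^\top y+F_{t+1}(T_{t+1}y):W_ty=h_t(\omega_t)-u\}\Bigr],$$

with $T_{H+1}:=0$. We assume that the integrands in such recursions are measurable.

**Theorem 3.** *Suppose that for every $t$ and $y\in Y_t$ there is $\bar y\in Y_t$ with*

$$W_t\bar y=-W_ty,\qquad T_{t+1}\bar y=-T_{t+1}y,\qquad q_t^\top\bar y\le\kappa q_t^\top y.$$

*Suppose also that every marginal set has an $r$-representation with $P^+=P^-$. Let $F_t^\circ$ be the cost-to-go under the product of these distributions. Then $F_1^\circ\le F_1\le(1+(1+\kappa)r)F_1^\circ$ for every horizon $H$.*

**Proof.** The first inequality is immediate. For the second, we show by backward induction that

$$F_t\Bigl(\sum_{j=0}^ru_j-\sum_{j=1}^ru_j'\Bigr)\le\sum_{j=0}^rF_t^\circ(u_j)+\kappa\sum_{j=1}^rF_t^\circ(u_j'). \tag{6}$$

Fix $\mathbb P\in\mathcal P^t$ and write $\omega_t=\sum_jU^j-\sum_jV^j$ as in Theorem 1. Let $y_j$ be feasible for $(u_j,U^j)$ and $y'_j$ for $(u'_j,V^j)$. Then $y:=\sum_jy_j+\sum_j\bar y'_j$ is feasible for the state on the left of (6) and $\omega_t$. Its next state is $\sum_jT_{t+1}y_j-\sum_jT_{t+1}y'_j$. By the induction hypothesis,

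$$q_t^\top y+F_{t+1}(T_{t+1}y)\le\sum_j\bigl[q_t^\top y_j+F^\circ_{t+1}(T_{t+1}y_j)\bigr]+\kappa\sum_j\bigl[q_t^\top y'_j+F^\circ_{t+1}(T_{t+1}y'_j)\bigr].$$

Taking infima, expectations and the supremum over $\mathbb P$ gives (6). Setting all states equal completes the proof. □

## 4. Optimality of the approximation factors

One might expect to improve on Theorems 1 and 2 by choosing a better distribution, or by generating distributions adaptively with a mixed-integer solver. In the worst case neither helps.

**Theorem 4.** *Fix a marginal set $\mathcal M$ and consider models satisfying Assumption 1 with $\mathcal P_i=\mathcal M$ for all $i$. Take either*

- *the κ-reversible models, with $\kappa\ge1$ rational and $\Lambda=1+(1+\kappa)r$ for an integer $1\le r\le r(\mathcal M)$; or*
- *the models with covering recourse, with $\Lambda=k$ for an integer $2\le k\le k(\mathcal M)$.*

*For every $\varepsilon\in(0,\frac12)$ the following hold within the chosen class.*

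*(i) For all sufficiently large $n$ and every mixture $\Pi$ of distributions in $\mathcal P$, there is a model without first-stage decisions such that $\mathbb E_\Pi[v(h(\omega))]\le1+\varepsilon$ and $\eta^*\ge\Lambda-\varepsilon$.*

*(ii) It is $\Sigma_2^p$-hard to distinguish $\eta^*\ge\Lambda-\varepsilon$ from $\eta^*\le1+\varepsilon$, even without first-stage decisions.*

*(iii) Unless the polynomial hierarchy collapses, no randomized polynomial-time algorithm with an NP oracle finds, with probability at least $2/3$ on every instance, a solution with $G(x)\le(\Lambda-\varepsilon)\eta^*$. This holds even if $|X|=2$.*

**Proof.** See Appendix A.2. □

Thus the best factor attainable by a model-independent mixture of admissible distributions is exactly $1+(1+\kappa)r(\mathcal M)$ for reversible recourse, and exactly $k(\mathcal M)$ for covering recourse. For $(\mu,d,\beta)$ sets and binary first stages, Proposition 3 approaches these factors with polynomially many scenarios. Part (iii) rules out a better factor for any polynomial-time method that solves mixed-integer programs as subproblems.

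**Remark 3.** For $\kappa=1$ the optimal factor is an odd integer or infinite. It is at least 3 as soon as $\mathcal M$ contains two distributions, however close they are. Letting κ grow shows that, for such $\mathcal M$, unrestricted recourse is $\Sigma_2^p$-hard to approximate within any constant.

**Remark 4.** The signed sum in Definition 3 has a fixed mean. If two members of $\mathcal M$ have different means, then $r(\mathcal M)=\infty$, and every constant factor is hard already for $\kappa=1$. This gives a formal obstacle to accommodating an uncertain mean, an issue raised in Remark 3 of PRHV19.

## 5. Conclusion

Under mean-MAD information, decision-independent worst cases survive the passage to reversible or covering integer recourse, up to a dimension-free factor. The appropriate distribution is in general not the three-point one. The optimal factor is determined by a one-dimensional coupling problem.

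These are worst-case guarantees. On a particular instance with enough known noise, the additive bounds of PRHV19 can be much sharper, as their surgery experiments show. Two questions remain open here: the exact value of $r(\mathcal M)$ for $(\mu,d,\beta)$ sets with $\theta<1/3$, and the best factors for special recourse matrices such as network matrices.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

The coefficients in Definition 3 add up to one, so representations are preserved by affine maps. Representations of $\mathcal M_{p^+}$ and $\mathcal M_{p^-}$ with the same $r$ therefore combine into one of $\mathcal M$: all summands use the upper branch of (2) with probability $\beta$, and all use the lower branch otherwise. By the reflection $t\mapsto1-t$, it suffices in (i) and (ii) to treat $\mathcal M_p$ with $\theta\le p\le\frac12$.

**Part (i).** Write $\le_{cx}$ for the convex order. We use the following theorem of Mao, Wang, and Wang (2019). For $m\ge3$, a distribution is the law of a sum of $m$ arbitrarily dependent $\mathrm{Unif}[0,1]$ variables if and only if it is dominated in convex order by $\mathrm{Unif}[0,m]$.

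Let $m=2r+1$, so that $m\ge3$ and $mp\ge1$. Let $\Xi\sim\mathrm{Unif}[-mp,mp]$, and let $B$ indicate that $\Xi>mp(1-2p)$. Then $B$ is Bernoulli with mean $p$, and $\mathbb E[\Xi\mid B]=mp(B-p)$. Every $Z$ with law in $\mathcal M_p$ therefore satisfies

$$Z-p\le_{cx}B-p\le_{cx}mp(B-p)\le_{cx}\Xi.$$

Hence $Z-p$ is distributed as a sum $\Xi_0+\dots+\Xi_{2r}$ of $\mathrm{Unif}[-p,p]$ variables. Put $U_j=p+\Xi_j$ for $0\le j\le r$ and $V_j=p-\Xi_{r+j}$ for $1\le j\le r$. These variables are uniform on $[0,2p]$, and their signed sum has the law of $Z$.

**Part (ii).** The *intensity* $\nu_A$ of a random finite list $A$ assigns to each Borel set the expected number of entries of $A$ in that set. Put $J:=\lfloor\log_R(1/p)\rfloor$, $L_\ell:=pR^\ell$, and

$$\nu:=\sum_{\ell=0}^JR^{-\ell}\bigl(\delta_{L_\ell}+\mathrm{Unif}[0,L_\ell]\bigr),$$

where $\delta_t$ is the unit mass at $t$. This measure on $(0,1]$ has mass at most 4 and first moment $3(J+1)p/2$.

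*Claim.* For every $Z$ with law in $\mathcal M_p$ there are random lists $A$ and $B$, of lengths at most $2R+1$ and 2, such that

$$\textstyle\sum A-\sum B=Z,\qquad \nu_A=\nu_B+\delta_p\le\nu.$$

To prove the claim, let $\ell^*$ be the largest $\ell\le J$ with $L_\ell\le Z$, and let $\ell^*=0$ if $Z<p$. Then $Z<RL_{\ell^*}$, and $\Pr(\ell^*=\ell)\le R^{-\ell}$ by Markov's inequality. Given $Z$, draw $V$ uniformly from $[0,L_{\ell^*})$ and write

$$Z+V=NL_{\ell^*}+U,\qquad N\in\mathbb Z_+,\quad 0\le U<L_{\ell^*}.$$

Then $N\le R$, the conditional law of $U$ equals that of $V$, and $\mathbb E[N\mid Z]=Z/L_{\ell^*}$. This is the uniform-shift identity that also underlies Klein Haneveld, Stougie, and van der Vlerk (2006). Put $U$ and $N$ copies of $L_{\ell^*}$ in $A$, and put $V$ in $B$.

Let $m_\ell:=\mathbb E[Z\mathbf 1\{\ell^*\ge\ell\}]$, so that $m_0=p$ and $m_{J+1}=0$. So far $A$ contains $(m_\ell-m_{\ell+1})/L_\ell$ copies of $L_\ell$ in expectation. Now select at most one $\ell\in\{1,\dots,J\}$, choosing $\ell$ with probability $m_\ell/L_\ell\le R^{-\ell}$. These probabilities add up to at most one. If $\ell$ is selected, add $R$ copies of $L_{\ell-1}$ to $A$ and one copy of $L_\ell$ to $B$. This leaves $\sum A-\sum B$ unchanged.

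The expected number of copies of $L_\ell$ in $A$ is now $m_\ell/L_\ell$ for every $\ell\ge0$. In $B$ it is the same for $\ell\ge1$ and zero for $\ell=0$. The uniform parts of the two intensities agree, and $m_0/L_0=1$. This proves the claim.

Define the distribution $P^\circ$ by

$$rP^\circ|_{(0,1]}:=2\nu+(r-3(J+1))\,p\,\delta_1, \tag{7}$$

with the remaining probability at zero. The measure in (7) is nonnegative, has mass at most $8+r/2\le r$, and has first moment $rp$. Thus $P^\circ\in\mathcal M_p$.

Given $P\in\mathcal M_p$, apply the claim to $Z\sim P$ and to $Z'\sim P^\circ$, obtaining $(A,B)$ and $(A',B')$. Form a positive list from $A$, $B'$ and $Z'$, and a negative list from $B$ and $A'$. Their sums differ by $Z$, and their lengths are at most $2R+4$ and $2R+3$. Their intensities are $\nu_0+P^\circ$ and $\nu_0$, where

$$\nu_0:=\nu_A+\nu_{B'}=\nu_B+\nu_{A'}\le2\nu.$$

Append to both lists the same random list with intensity $rP^\circ|_{(0,1]}-\nu_0$. Its length can be kept at most $9+r/2$, because a measure of mass $m$ is the intensity of a list of $\lfloor m\rfloor$ or $\lceil m\rceil$ independent draws. Since $r\ge4R+24$, we can then pad the two lists with zeros to lengths $r+1$ and $r$.

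The intensities now equal $(r+1)P^\circ$ and $rP^\circ$ on $(0,1]$, and by total mass also at zero. After each list is permuted uniformly at random, every entry has law $P^\circ$.

**Part (iii).** Translate so that $\mu=0$, and let $f(t):=t\ln|t|$ with $f(0):=0$. If $t_1+\dots+t_m=0$, then

$$\Bigl|\sum_jf(t_j)\Bigr|\le\frac{\ln m}{2}\sum_j|t_j|. \tag{8}$$

Indeed, let $S=\frac12\sum_j|t_j|>0$. The positive terms contribute $S\ln S-SH^+$ and the negative terms contribute $-S\ln S+SH^-$, where $H^\pm\in[0,\ln m]$ are entropies of probability vectors.

Apply (8) to the $2r+2$ terms $-Z$, $U_j$ and $-V_j$, where $Z$ is the signed sum in Definition 3. Each term has expected absolute value $d$. Since $f$ is odd, $\mathbb Ef(Z)$ lies within $(r+1)d\ln(2r+2)$ of a number that does not depend on the law of $Z$.

In (2), first take $Z^+$ Bernoulli and $Z^-$ constant, and then the reverse. The two values of $\mathbb Ef(Z)$ are

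$$\frac d2\ln\frac{b}{p^-|a|}\qquad\text{and}\qquad\frac d2\ln\frac{p^+b}{|a|}.$$

Their difference is $\frac d2\ln(1/(p^+p^-))$, and it is at most $2(r+1)d\ln(2r+2)$. □

### A.2. Proof of Theorem 4

We construct a model in which typical scenarios can be handled by one action of unit cost, unless they are correlated with a hidden labeling of the coordinates. An adversary who chooses the marginals according to that labeling forces a cost of Λ.

After an increasing rational affine change of variables, $\mathcal M$ is supported on $[0,1]$. Let $\rho$ denote the Wasserstein distance of order one, under which $\mathcal M$ is compact.

#### Step 1: A finite obstruction

In the reversible case, put $t:=2r-1$ and

$$\ell(z,u_1,\dots,u_t):=|z-u_1-\dots-u_r+u_{r+1}+\dots+u_t|,$$

and divide the indices into the groups $\{1,\dots,r\}$ and $\{r+1,\dots,t\}$. In the covering case, put $t:=k-1$ and $\ell:=(z-\max_ju_j)^+$, with all indices in one group. In both cases $\ell$ is 1-Lipschitz in each argument and invariant under permutations within groups.

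Call $R=(R_1,\dots,R_t)\in\mathcal M^t$ *symmetric* if it is constant on each group. Let $D(P,R)$ be the minimum of $\mathbb E\ell$ over all couplings of $P,R_1,\dots,R_t$. The minimum is attained by weak compactness. By gluing couplings, $D$ is 1-Lipschitz with respect to $\rho$ in each marginal.

For every symmetric $R$, some $P\in\mathcal M$ has $D(P,R)>0$. Otherwise $\mathcal M$ would have an $(r-1)$-representation in the reversible case. In the covering case, the union bound would give (4) with $k-1$. By compactness there are $P_1,\dots,P_K\in\mathcal M$ and $\gamma>0$ such that

$$\max_{\lambda\le K}D(P_\lambda,R)\ge\gamma\qquad\text{for all symmetric }R. \tag{9}$$

By repeating distributions we may assume $K=2^L$ with $L\ge1$. Fix a rational $\delta$ and integers $M,g$ with

$$0<\delta\le\min\Bigl\{1,\frac{\gamma}{2+10t}\Bigr\},\qquad M\ge\max\Bigl\{\Lambda,\frac{4K\Lambda}{\gamma}\Bigr\},\qquad g\ge\max\Bigl\{\frac1\delta,\frac{2M}{\varepsilon}\Bigr\}.$$

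Let $\Gamma:=\{0,1/g,\dots,1\}$, and let $\hat\omega$ be $\omega$ rounded up to $\Gamma^n$. Fix a finite set $\mathcal N$ of finitely supported rational distributions within Hausdorff distance $\delta$ of $\mathcal M$. None of these constants depends on $n$.

For $u\in[0,1]^n$, let $\mathrm{emp}(u)$ be the empirical distribution of its entries. For a labeling $\sigma:\{1,\dots,n\}\to\{1,\dots,K\}$, let $\mathrm{emp}_\lambda(u)$ be that of the entries with label $\lambda$. We call $u\in\Gamma^n$

- *typical* if $\rho(\mathrm{emp}(u),\mathcal N)\le3\delta$;
- *σ-balanced* if every label occurs at least $n/(2K)$ times and $\rho(\mathrm{emp}_\lambda(u),\mathrm{emp}(u))\le\delta$ for all $\lambda$.

If the entries of $\omega$ are independent with average law $\bar P$, then integrating the standard deviation of the empirical distribution function gives

$$\mathbb E\,\rho(\mathrm{emp}(\omega),\bar P)\le\frac1{2\sqrt n}. \tag{10}$$

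For $\mathbb P\in\mathcal P$ we have $\bar P\in\mathcal M$ by convexity. Hence $\hat\omega$ is typical with probability tending to one, uniformly over $\mathcal P$.

**Lemma 1.** *Let $u^1,\dots,u^t$ be typical and σ-balanced, and let $\rho(\mathrm{emp}_\lambda(\omega),P_\lambda)\le\delta$ for all $\lambda$. Then*

$$\frac1n\sum_i\ell(\omega_i,u_i^1,\dots,u_i^t)\ge\frac{\gamma}{4K}.$$

**Proof.** For each $j$, some member of $\mathcal M$ is within $4\delta$ of $\mathrm{emp}(u^j)$, and thus within $5\delta$ of every $\mathrm{emp}_\lambda(u^j)$. Average these members within each group to obtain a symmetric $R$. By (9), choose $\lambda$ with $D(P_\lambda,R)\ge\gamma$.

Draw $i$ uniformly among the indices with label $\lambda$, and permute $u_i^1,\dots,u_i^t$ uniformly within groups. Together with $\omega_i$, this gives a coupling whose marginals are within $\delta$ of $P_\lambda$ and within $5\delta$ of $R_1,\dots,R_t$. The average of $\ell$ over this label is therefore at least $\gamma-(1+5t)\delta\ge\gamma/2$. The label accounts for a fraction at least $1/(2K)$ of the indices. □

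#### Step 2: Encoding a set of actions by homogeneous constraints

Encode $u\in\Gamma^n$ by the bits $\mathbf 1\{u_i>e\}$ for $e\in\Gamma\setminus\{1\}$. Let $S\subseteq\Gamma^n$ be given by a 3-CNF formula in these bits and auxiliary variables, so that its satisfying assignments project exactly onto the encodings of $S$.

We use the lifting of Sherali and Adams (1990), in homogeneous integer form. For every set $I$ of at most $t+2$ Boolean variables and every $\alpha\in\{0,1\}^I$, introduce $z_{I,\alpha}\in\mathbb Z_+$. Impose

$$z_{I,\alpha}=z_{I\cup\{j\},(\alpha,0)}+z_{I\cup\{j\},(\alpha,1)}\qquad(|I|\le t+1,\ j\notin I),$$

and impose $z_{I,\alpha}=0$ whenever $\alpha$ falsifies a clause. The solution set $\mathcal Z$ has the form in Assumption 1(i), with a description of size polynomial in the formula.

Write $\tau(z):=z_\emptyset$. Write $z_{ie}$ for the variable in which $I$ consists of the bit $(i,e)$ and $\alpha=1$.

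**Lemma 2.** *Every $u\in S$ gives a point $z\in\mathcal Z$ with $\tau(z)=1$ and $z_{ie}=\mathbf 1\{u_i>e\}$. Conversely, if $z\in\mathcal Z$ and $\tau:=\tau(z)\le t$, then there are $u^1,\dots,u^\tau\in S$ with $z_{ie}=\sum_j\mathbf 1\{u_i^j>e\}$ for all $i,e$.*

**Proof.** For the first claim, use the indicators of the restrictions of a satisfying assignment. For the second we may assume $\tau\ge1$, since $\tau=0$ forces $z=0$.

Let $N(I)$ be the number of $\alpha$ with $z_{I,\alpha}>0$. It is nondecreasing in $I$, with $N(\emptyset)=1$ and $N(I)\le\tau$. Starting from $\emptyset$, add a variable whenever this increases $N$. The process stops at a set $I$ with $|I|\le t-1$. For this $I$, each $\alpha$ of positive weight has exactly one extension of positive weight to $I\cup\{j\}$, for every $j$. These extensions define a full assignment $\bar\alpha$.

Consider a clause with variable set $I'$. Since $|I\cup I'|\le t+2$, some extension of $\alpha$ to $I\cup I'$ has positive weight, and it satisfies the clause. Its restriction to each $I\cup\{j\}$ also has positive weight, so it agrees with $\bar\alpha$. Thus $\bar\alpha$ satisfies the formula. Taking $z_{I,\alpha}$ copies of each $\bar\alpha$ proves the lemma. □

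#### Step 3: The recourse models

In the reversible case, let $v_S(s)$ be the minimum of

$$\tau(z)+\kappa\tau(z')+M|w_0|+\frac Mn\sum_{i=1}^n|w_i|$$

over $z,z'\in\mathcal Z$ and $w\in\mathbb R^{n+1}$, subject to

$$\tau(z)-\tau(z')+w_0=s_0,\qquad \frac1g\sum_e(z_{ie}-z'_{ie})+w_i=s_i\quad(1\le i\le n).$$

The right-hand side is $h(\omega)=(1,\omega)$. Exchanging $z$ and $z'$ and negating $w$ shows that $v_S$ is κ-reversible.

In the covering case, minimize $\tau(z)+Mw_0+\frac Mn\sum_iw_i$ over $z\in\mathcal Z$ and $w\ge0$, subject to

$$\tau(z)+w_0\ge1,\qquad z_{ie}+w_i\ge\omega_i-e\quad\text{for all }i,e.$$

This model satisfies Definition 2. Both models satisfy Assumption 1, after splitting free variables and adding slacks. In either case, let $f_S(\omega)$ denote the second-stage cost.

**Lemma 3.**

*(a) We have $f_S\le2M$ on $[0,1]^n$, and $f_S(\omega)\le1+\varepsilon/2$ if $\hat\omega\in S$.*

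*(b) There is $n_0$, independent of $S$ and σ, such that $\eta^*\ge\Lambda-\varepsilon$ whenever $n\ge n_0$ and all members of $S$ are typical and σ-balanced.*

**Proof.** For the first bound in (a), use only $w$. For the second, use the point of $\mathcal Z$ given by $\hat\omega$, and note that $u_i=\frac1g\sum_e\mathbf 1\{u_i>e\}$. The cost of $w$ is then at most $M/g\le\varepsilon/2$.

For (b), consider a solution of cost less than Λ.

In the reversible case, $w_0$ is an integer with $|w_0|<\Lambda/M\le1$. Thus $\tau(z)=\tau(z')+1$, and $1+(1+\kappa)\tau(z')<\Lambda$ gives $\tau(z')\le r-1$. By Lemma 2, $z$ and $z'$ correspond to lists of members of $S$, the first of which is nonempty. Add the same member to both lists until their lengths are $r$ and $r-1$.

In the covering case, $w_0<1$ and hence $1\le\tau(z)\le k-1$. Apply Lemma 2 and repeat a member until the list has length $k-1$. The row with $e=\max_ju^j_i$ gives $w_i\ge\omega_i-\max_ju_i^j$. If this maximum is 1, the inequality is trivial.

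In both cases we obtain $u^1,\dots,u^t\in S$ with $|w_i|\ge\ell(\omega_i,u_i^1,\dots,u_i^t)$ for all $i$. In particular, $f_S\ge\Lambda$ everywhere if $S$ is empty.

If $S$ is nonempty, every label occurs at least $n/(2K)$ times. Draw $\omega$ from $\bigotimes_iP_{\sigma(i)}\in\mathcal P$. By (10), applied to each label, the condition on $\omega$ in Lemma 1 holds with probability tending to one, uniformly in σ. On this event, a solution of cost less than Λ would pay at least $M\gamma/(4K)\ge\Lambda$ for $w$ alone. So $f_S(\omega)\ge\Lambda$ on this event, which proves (b). □

#### Step 4: Proof of (i)

Choose the labels independently and uniformly. For fixed $u$, the number of indices with $u_i=e$ and label $\lambda$ has mean $|\{i:u_i=e\}|/K$ and variance at most $n$. By Chebyshev's inequality, $u$ is σ-balanced with probability tending to one, uniformly in $u$.

Average over $\omega\sim\Pi$. For large $n$ there is then a labeling σ for which $\hat\omega$ is typical and σ-balanced with Π-probability at least $1-\varepsilon/(4M)$. Let $S$ consist of all typical σ-balanced vectors, and apply both parts of Lemma 3.

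#### Step 5: Proof of (ii)

We reduce from the following $\Sigma_2^p$-complete problem. Given a Boolean formula $\varphi(\pi,\pi')$, decide whether there is $\pi\in\{0,1\}^m$ for which $\varphi(\pi,\cdot)$ is unsatisfiable. We hide $\pi$ in a labeling by means of a code. Witnesses were encoded by list-decodable codes in Kumar and Sivakumar (1999), and Umans (1999) used dispersers to create gaps at the second level of the hierarchy.

We use the following standard result (Sudan, Trevisan, & Vadhan, 2001). For each fixed $\delta'>0$ there are polynomial-time encodings $E:\{0,1\}^m\to\{-1,1\}^N$, with $N\ge m$ polynomial in $m$, and a polynomial-time algorithm that, given a word in $\{-1,1\}^N$, lists all $\pi$ whose codeword has inner product greater than $\delta'N$ with that word.

Take $\delta':=\delta/(2K)$. Index the coordinates by $i=(i_1,\dots,i_L)\in\{1,\dots,N\}^L$, so that $n=N^L$. Dummy variables in $\pi$ make $n$ exceed any required constant. Identify the labels with $\{-1,1\}^L$ and put

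$$\sigma_\pi(i):=(E(\pi)_{i_1},\dots,E(\pi)_{i_L}).$$

For $u\in\Gamma^n$, run the decoder on the word $(\psi(u_i))_i$ along every axis-parallel line of $\{1,\dots,N\}^L$, for every $\psi:\Gamma\to\{-1,1\}$. Let $\mathrm{List}(u)$ be the union of the outputs. It is computable in polynomial time, because $L$ and $\Gamma$ are fixed.

*Claim.* If $\pi\notin\mathrm{List}(u)$, then $u$ is $\sigma_\pi$-balanced.

By sign changes and convex combinations, the inner product with $E(\pi)$ along each line is at most $\delta'N$ in absolute value for every $\psi:\Gamma\to[-1,1]$. For nonempty $A\subseteq\{1,\dots,L\}$, averaging over the lines in one direction from $A$ gives

$$\Bigl|\frac1n\sum_i\psi(u_i)\prod_{j\in A}E(\pi)_{i_j}\Bigr|\le\delta'.$$

Expanding $K\,\mathbf 1\{\sigma_\pi(i)=\lambda\}=\prod_j(1+\lambda_jE(\pi)_{i_j})$, we obtain

$$\Bigl|\frac Kn\sum_{i:\sigma_\pi(i)=\lambda}\psi(u_i)-\frac1n\sum_i\psi(u_i)\Bigr|\le\frac\delta2.$$

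With $\psi=1$, the number $n_\lambda$ of indices with label $\lambda$ satisfies $|Kn_\lambda/n-1|\le\delta/2$. In particular $n_\lambda\ge n/(2K)$. For general $\psi$ it follows that the average of $\psi(u_i)$ over the label differs from the overall average by at most $\delta$. Kantorovich duality now proves the claim.

Define

$$S:=\{u\in\Gamma^n:\ u\text{ is typical, and }\varphi(\pi,\cdot)\text{ is satisfiable for every }\pi\in\mathrm{List}(u)\}.$$

Membership in $S$ has certificates of polynomial size that can be checked in polynomial time. The Cook–Levin construction therefore produces a 3-CNF formula for $S$, and hence the model of Step 3, in polynomial time.

If every $\varphi(\pi,\cdot)$ is satisfiable, then $S$ contains all typical vectors. Lemma 3(a) and (10) give $\eta^*\le1+\varepsilon$ for large $n$. If some $\varphi(\pi,\cdot)$ is unsatisfiable, then every member of $S$ is typical and $\sigma_\pi$-balanced by the claim. Lemma 3(b) gives $\eta^*\ge\Lambda-\varepsilon$.

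#### Step 6: Proof of (iii)

We use the selection argument of Selman (1979). Choose $\varepsilon'\in(0,\frac12)$ with $(\Lambda-\varepsilon')/(1+\varepsilon')>\Lambda-\varepsilon$. Given $\varphi$, fix the first bit of $\pi$ to 0 and to 1, and build the two corresponding models of Step 5 with accuracy $\varepsilon'$. Combine them as separate blocks, multiply the right-hand side of block $j$ by $x_j$, and take $X=\{(1,0),(0,1)\}$ and $c=0$. The combined model remains in the chosen class, and the block that is not selected costs nothing.

If exactly one of the two subformulas is a yes-instance, a $(\Lambda-\varepsilon)$-approximate solution must select the other. So if $\varphi$ is a yes-instance, the subformula that is *not* selected is also a yes-instance. Continue with that subformula until all bits of $\pi$ are fixed, using majority votes to control the error probability. One NP query then checks whether $\varphi(\pi,\cdot)$ is unsatisfiable.

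An algorithm as in (iii) would thus give $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. By the relativized Karp–Lipton theorem, the polynomial hierarchy would collapse. □
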